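\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\mv}[1]{\langle #1\rangle}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Closing the repertoire of polynomial overlap identities\\
for the Sherrington-Kirkpatrick model in a Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barra, Del Ferraro and Tantari studied the Sherrington-Kirkpatrick model as a
function of the variance $t$ of the couplings and the variance $x$ of a Gaussian
field, and raised the problem of completing the list of its polynomial overlap
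identities. We solve this problem for the Parisi state, that is, the Gibbs state
with a generic perturbation which is removed after the thermodynamic limit.
A polynomial relation among overlap moments, with coefficients polynomial in $t$
and $x$, holds for all $t,x>0$ if and only if an explicit count of graph
contractions vanishes. Exactly $2^{d-1}$ moments of degree $d$ are linearly
independent. The Ghirlanda-Guerra identities generate every relation up to degree
five, and miss exactly seven in degree six. No finite set of identities with
constant coefficients forces ultrametricity.

To prove that the list is complete, we follow the characteristics of the replica
symmetric Burgers equation across the de Almeida-Thouless line. There the Taylor
coefficients of the Parisi order parameter are algebraically independent, because
the Gaussian integral $\E\sech^2(\sqrt s\,z)$ satisfies no algebraic differential
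equation.
\end{abstract}

\section{Introduction}

Parisi's formula for the free energy of the Sherrington-Kirkpatrick (SK) model
\cite{MPV} was proved by Guerra \cite{Gu03} and Talagrand \cite{Ta06}. Our
understanding of the corresponding Gibbs state rests largely on polynomial
identities among overlaps. The first families are due to Aizenman and Contucci
(AC) \cite{AC} and to Ghirlanda and Guerra (GG) \cite{GG}, and they have since been
rederived and extended in several ways, see \cite{Pa98,SB1,SB2}. Panchenko proved
that the whole GG family forces ultrametricity \cite{Pan13}. The law of all the
overlaps is then fixed by the law of one \cite{BR,book}. Recently Lopatto
determined the support of the Parisi measure of the SK model \cite{Lo1,Lo2}, and
Aronow and Lopatto identified the limit of the absolute overlaps in even models
without any perturbation \cite{AL}.

Following Guerra \cite{Gu01}, Barra, Del Ferraro and Tantari \cite{BDT} regard the
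variance $t$ of the couplings and the variance $x$ of a Gaussian field as time and
space. The replica symmetric (RS) overlap then solves a Burgers equation, whose
shock forms at the critical point $(t,x)=(1,0)$, and the vanishing of the viscous
term is the first AC identity. They produce further identities in this way and
point out that the repertoire is incomplete. Two questions are behind their work:
what is the full list of identities, and which of them force Parisi's ultrametric
scheme?

Knowing the limit state does not settle the first question. It expresses each
moment through the Parisi measure, but this measure solves a nonlinear variational
problem with only two parameters. Infinitely many functions of two variables could
well obey hidden relations. They do so in the RS region, where all moments are
powers of the first one. As far as we know, no list of identities has been proved
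complete, either for the SK model or for the class of all Ruelle cascades.

In this paper we give the complete list for the Parisi state of the model of
\cite{BDT}, allowing coefficients polynomial in $t$ and $x$. An overlap monomial is
a multigraph, and all that matters about a multigraph is how many ways it has of
being contracted to a point with prescribed numbers of edges lost at each step. It
is elementary that this invariant produces identities. The main result is that
there are no others, already in an arbitrarily small part of the spin glass phase
next to the shock point. We then count the independent moments, compare the list
with the GG identities, and show that no finite part of it forces ultrametricity.

Several ingredients come from elsewhere. Our replica sums are the usual $n\to0$
sums, and their factorization is Parisi's replica equivalence \cite{Pa98}. The
graph invariant is Derksen's matroid invariant \cite{De}, in the form given by
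Bonin and Kung \cite{BK}. The spanning property in Section~\ref{s:graphs} is related
to known subdivisions of matroid polytopes, see \cite{FF}; we prove it directly.
Our local study of the Parisi measure is a simple case of the kind of analysis made
in \cite{AuC1,Zh,Lo1,Lo2}. The transcendence proof is an elementary version of an
argument from \'Ecalle's theory of resurgence \cite{Ec}.

The paper is arranged as follows. Section~\ref{s:test} introduces the method, tests
it on the identities with two overlaps and states the results.
Section~\ref{s:graphs} computes all the moments of a Ruelle cascade.
Section~\ref{s:rs} studies the RS solution along its characteristics.
Section~\ref{s:rsb} enters the broken replica phase and proves completeness.
Section~\ref{s:gg} deals with the GG identities and with ultrametricity, and the
last section lists what remains open.

\section{A test case: Identities with two overlaps}\label{s:test}

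We consider $N$ Ising spins with Boltzmann weight
\[
\exp\Big(\sqrt{\frac tN}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sqrt x\sum_iJ^1_i\sigma_i\Big),
\]
where $J_{ij}$ and $J_i^1$ are independent standard Gaussians. The overlaps are
$q_{ab}=N^{-1}\sum_i\sigma_i^a\sigma_i^b$. Throughout, $z$ is a standard Gaussian.
For a probability measure $\zeta$ on $[0,1]$ put $m(q)=\zeta([0,q])$, and let
$u$ solve
\begin{equation}\label{pde}
\partial_qu+\frac t2\big(\partial_y^2u+m(q)(\partial_yu)^2\big)=0,\qquad
u(1,y)=\ln\cosh y .
\end{equation}
The limit pressure is
\begin{equation}\label{parisi}
\alpha(t,x)=\min_\zeta\Big\{\ln2+\E u(0,\sqrt x\,z)-\frac t2\int_0^1q\,m(q)\,dq\Big\}.
\end{equation}
The functional is strictly convex \cite{AuC2}, and its unique minimizer
$\zeta_{t,x}$ is the Parisi measure.

The \emph{cascade} $\mv{\cdot}_\zeta$ is the unique law of an exchangeable symmetric
array $(q_{ab})_{a\ne b}$ such that $q_{12}$ has law $\zeta$, the array is
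ultrametric ($q_{12}\ge\min(q_{13},q_{23})$), and the GG identities
\begin{equation}\label{gg}
\mv{F\,\psi(q_{1,k+1})}=\frac1k\mv F\mv{\psi(q_{12})}
+\frac1k\sum_{l=2}^k\mv{F\,\psi(q_{1l})}
\end{equation}
hold for all bounded measurable $\psi$ and all bounded measurable functions $F$ of
the overlaps of $k$ replicas \cite[Ch.~2]{book}. The \emph{Parisi state} at $(t,x)$
is the cascade with $\zeta=\zeta_{t,x}$.

This state is a limit of Gibbs averages. Add an independent mixed $p$-spin energy of
covariance $N\delta\sum_{p\ge3}2^{-p}q^p$. The model is then generic, so as
$N\to\infty$ its overlaps converge to the cascade of its Parisi measure
\cite[Sec.~3.7]{book}. By uniqueness of the minimizer, this measure tends to
$\zeta_{t,x}$ as $\delta\downarrow0$.

\paragraph{Replica sums.}
Unless stated otherwise, a \emph{graph} is a finite nonempty multigraph without
loops or isolated vertices. Its \emph{degree} is its number of edges. A graph $G$
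defines the monomial $q^G=\prod_{\{a,b\}\in E(G)}q_{ab}$. Let $\mathcal M$ be the
real polynomial ring in the formal symbols $\mv{q^G}$, one for each isomorphism
class, graded by degree. Define
\begin{equation}\label{sum}
[G]=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\mv{q^{G/\pi}} .
\end{equation}
Here $\pi$ runs over the partitions of the vertices with no edge inside a block,
and $G/\pi$ is obtained by collapsing each block and keeping all edges. The
discrete partition contributes a nonzero multiple of $\mv{q^G}$. All other terms
have the same degree and fewer vertices. Hence the $[G]$ are another set of free
generators of $\mathcal M$.

\paragraph{Contractions.}
Let $G$ be connected, with $\ell+1$ vertices. Choose two adjacent vertices, merge
them, and erase the $n_1$ edges that joined them. Continue until one vertex is
left. Such a \emph{contraction} produces a composition $\bn=(n_1,\dots,n_\ell)$ of
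the degree of $G$, that is, a sequence of positive integers with that sum. Let
$\nu(G)$ be the formal sum of these compositions over all contractions. Equivalently,
$\nu$ of a point is the empty composition and
\begin{equation}\label{rec}
\nu(G)=\sum_{\{v,w\}\text{ adjacent}}(n_{vw})\,\nu(G/vw),
\end{equation}
where $n_{vw}$ is the number of edges joining $v$ and $w$, and juxtaposition is
concatenation. For disconnected $G$ put $\nu(G)=0$.

The \emph{shuffle} $\bn\sh\bn'$ is the sum of all interleavings of the two
sequences. It makes the real span $\mathcal C$ of all compositions a commutative
algebra. We extend $[G]\mapsto\nu(G)$ to a homomorphism
$\nu:\mathcal M[t,x]\to\mathcal C[t,x]$ which fixes $t$ and $x$.

\paragraph{The test.}
Write $e_p$ for two vertices joined by $p$ edges, so that $[e_p]=-\mv{q_{12}^p}$ and
$\nu(e_p)=(p)$. Besides $e_2$ there are two graphs of degree two: the path $G_1$ and
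the pair of disjoint edges $G_2$. We find
\begin{align*}
[G_1]&=2\mv{q_{12}q_{23}}-\mv{q_{12}^2},&\nu(G_1)&=2\,(1,1)=(1)\sh(1),\\
[G_2]&=-2\big(\mv{q_{12}^2}-4\mv{q_{12}q_{23}}+3\mv{q_{12}q_{34}}\big),&\nu(G_2)&=0 .
\end{align*}
In degree two the kernel of $\nu$ is thus spanned by $[G_1]-[e_1]^2$ and $[G_2]$.
The first is the simplest GG identity. The second is the AC identity which appears
as the viscous term in \cite{BDT}. Our main theorem says that this procedure gives
the right answer in every degree.

\begin{theorem}\label{t:main}
For $P\in\mathcal M[t,x]$ the following are equivalent.
\begin{itemize}
\item[(a)] $\nu(P)=0$.
\item[(b)] $P$ vanishes in every cascade, for all values of $t$ and $x$.
\item[(c)] $P$ vanishes in the Parisi state of the SK model, for all $t,x>0$.
\item[(d)] There is a neighbourhood $U$ of $(1,0)$ such that $P$ vanishes in the
Parisi state at every $(t,x)\in U$ for which $x>0$ and $\zeta_{t,x}$ is not a point
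mass.
\end{itemize}
\end{theorem}

We call $\mathfrak I=\mathcal M\cap\ker\nu$ the \emph{repertoire}. By
Theorem~\ref{t:main} it is the ideal of all identities with constant coefficients,
and it generates those whose coefficients are polynomial in $t,x$.

\begin{theorem}\label{t:count}
For $d\ge1$, the elements $\nu(G)$ with $G$ of degree $d$ span all compositions of
$d$. Hence the moments of degree $d$ of the Parisi state span a space of functions
of $(t,x)$ of dimension exactly $2^{d-1}$. Moreover
$\mathcal M/\mathfrak I\cong\mathcal C$ is a polynomial ring with $L_d$ generators
of degree $d$, where
\[
\prod_{d\ge1}(1-Z^d)^{-L_d}=\frac{1-Z}{1-2Z},\qquad (L_d)=1,1,2,3,6,9,18,\dots
\]
\end{theorem}

Let $\mathfrak G\subset\mathfrak I$ be the ideal generated by the identities
(\ref{gg}) with $F$ and $\psi$ monomials.

\begin{theorem}\label{t:six}
The ideals $\mathfrak G$ and $\mathfrak I$ coincide in degrees up to five. In degree
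six $\mathfrak I/\mathfrak G$ has dimension seven, with basis (\ref{i1})--(\ref{i7})
below.
\end{theorem}

\begin{theorem}\label{t:nogo}
For every finite subset of $\mathfrak I$ there is a random probability measure on
the unit sphere of a Hilbert space whose overlaps are positive, satisfy all the
identities in the subset, and violate ultrametricity with positive probability.
\end{theorem}

\section{The Ruelle cascades within the graph framework}\label{s:graphs}

Fix a cascade. It is convenient to set $q_{aa}=2$, to extend $m$ by $m=1$ on
$[1,2]$, and to put $\phi(\tau)=\min(\tau,2-\tau)$. Then $\phi(q_{ab})$ equals
$q_{ab}$ for $a\neq b$ and $0$ for $a=b$.

For a finite set $V$ and a bounded function $F$ of an array $(q_{vw})_{v,w\in V}$,
let
\[
\mathcal S_V(F)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,\mv{F^\pi}_\zeta .
\]
The sum is now over all partitions of $V$, and $F^\pi$ is obtained by assigning a
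different replica to each block. Thus $[G]=\mathcal S_V\big(\prod_e\phi(q_e)\big)$.

\begin{lemma}\label{l:leaf}
If $v\ne w$ and $F$ does not involve the index $v$, then
\[
\mathcal S_V\big(F\,\psi(q_{vw})\big)=\Big(\psi(2)-\int\psi\,d\zeta\Big)\,
\mathcal S_{V\setminus\{v\}}(F).
\]
\end{lemma}

\begin{proof}
Fix a partition $\pi$ of $V\setminus\{v\}$ with $k$ blocks, the first containing
$w$. The vertex $v$ either joins a block or forms a new one. These choices contribute
\[
(-1)^{k-1}(k-1)!\Big(\psi(2)\mv{F^\pi}+\sum_{l=2}^k\mv{F^\pi\psi(q_{1l})}
-k\mv{F^\pi\psi(q_{1,k+1})}\Big).
\]
Apply (\ref{gg}) to the last term and sum over $\pi$.
\end{proof}

For a composition $\bn$ define the iterated integral
\[
K_\bn(m)=\int_{2>\tau_1>\dots>\tau_\ell>0}\ \prod_{i=1}^\ell
m(\tau_i)\,d\big(\phi(\tau_i)^{n_i}\big),
\]
with $K=1$ for the empty composition, and extend $K$ linearly to $\mathcal C$.
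Splitting a product of two simplices according to the order of the variables gives
$K_\bn K_{\bn'}=K_{\bn\sh\bn'}$.

\begin{proposition}\label{p:formula}
In the cascade with distribution function $m$, every $P\in\mathcal M$ takes the
value $K_{\nu(P)}(m)$.
\end{proposition}

\begin{proof}
Both sides are multiplicative, so it suffices to take $P=[G]$. Since
$\phi(q)=\int_0^2\mathbf 1\{q>\tau\}\,d\phi(\tau)$,
\[
[G]=\int_{[0,2]^{E(G)}}\mathcal S_V\Big(\prod_e\mathbf 1\{q_e>\tau_e\}\Big)
\prod_e d\phi(\tau_e).
\]
We may assume the $\tau_e$ distinct. Scan the edges by decreasing $\tau_e$, and keep
those which do not close a cycle with the edges already kept. This gives a spanning
forest $T$. The ends of any other edge $e$ are joined in $T$ by edges with thresholds
above $\tau_e$. By ultrametricity, the product of indicators can therefore be
restricted to $T$.

Now remove leaves one by one. By Lemma~\ref{l:leaf}, removing the edge $e$ gives the
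factor $1-\zeta((\tau_e,2])=m(\tau_e)$. If $G$ is disconnected, at least two isolated
vertices remain, and the lemma with $\psi=1$ gives zero. If $G$ is connected, the
integrand is $\prod_{e\in T}m(\tau_e)$.

In the connected case the scan determines a contraction of $G$. Let
$E_1,\dots,E_\ell$ be the sets of edges erased at the successive steps of a given
contraction. The scan yields this contraction exactly when
$\max_{E_1}\tau>\dots>\max_{E_\ell}\tau$, and these maxima are the thresholds of the
edges of $T$. The image of $\prod_{e\in E_i}d\phi(\tau_e)$ under the maximum is
$d(\phi^{|E_i|})$. So each contraction contributes $K_\bn(m)$, with $n_i=|E_i|$.
\end{proof}

This proves (a)$\Rightarrow$(b) in Theorem~\ref{t:main}, and
(b)$\Rightarrow$(c)$\Rightarrow$(d) is clear. For the converse we shall use that
$K_\bn(m)$ makes sense for any bounded measurable $m$ on $[0,1]$, always extended by
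$1$ on $[1,2]$.

\begin{lemma}\label{l:indep}
If a finite sum $\sum_\bn p_\bn K_\bn(m)$ vanishes for every polynomial $m$ on
$[0,1]$, then all $p_\bn$ are zero.
\end{lemma}

\begin{proof}
Otherwise let $\ell$ be the largest length of a composition with $p_\bn\ne0$; clearly
$\ell\ge1$. Replace $m$ by $\lambda m$ on $[0,1]$. The coefficient of $\lambda^\ell$ is
\[
\int_{1>\tau_1>\dots>\tau_\ell>0}\kappa(\tau)\prod_im(\tau_i)\,d\tau,\qquad
\kappa(\tau)=\sum_{\bn\text{ of length }\ell}p_\bn\prod_in_i\tau_i^{n_i-1}.
\]
By polarization, the symmetric extension of $\kappa$ from the simplex to
$[0,1]^\ell$ is orthogonal to all polynomials. Hence $\kappa=0$, a contradiction.
\end{proof}

We now show that graphs reach every composition.

\begin{proof}[Proof of Theorem~\ref{t:count}]
We prove the spanning statement. The dimension $2^{d-1}$ then follows from
Theorem~\ref{t:main}. A shuffle algebra is a polynomial ring by Radford's theorem
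\cite[Sec.~6.1]{Re}, and the formula for $L_d$ equates two expressions for its
Hilbert series.

In this proof graphs are connected, and may have loops or be a single point. An
ordering of the edges gives a word in the letters $0$ and $1$: an edge is marked $1$
if its ends are not joined by the earlier edges. Let $\mathcal G(G)$ be the sum of
these words over all orderings. This is Derksen's invariant.

For loopless $G$, $\mathcal G(G)$ is a linear function of $\nu(G)$. Indeed, an
ordering yields the contraction with erased sets $E_1,\dots,E_\ell$ exactly when the
first elements of these sets appear in this order, and those elements are the ones
marked $1$. So the sum of the words belonging to a contraction depends only on
$(|E_1|,\dots,|E_\ell|)$.

Let $A_d$ be the span of the $\mathcal G(G)$ with $d$ edges. We claim that $A_d$
contains all $2^d$ words of length $d$. Gluing two graphs at a vertex shuffles their
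invariants, so graphs with a loop contribute only to $0\sh A_{d-1}$. Given the claim,
loopless graphs thus span at least $2^d-2^{d-1}$ dimensions. This is the number of
compositions of $d$, as required.

To prove the claim, consider graphs with two distinct terminals. In each word,
replace by a bar the letter $1$ of the edge at which the terminals first become
connected. Summing over orderings gives a combination of symbols $v|w$, with $v,w$
words. Let $B_d$ be the span of these combinations for graphs with $d$ edges. We show
by induction that $B_d$ contains all $v|w$ of total length $d$, the bar included.
This gives the claim for $A_d$: replacing the bar by $1$ yields all words except
$0^d$, which comes from $d$ loops. A single edge settles $d=1$.

Let $d\ge2$. By gluing and the induction hypothesis, $B_d$ contains the span $B'$ of
the shuffles $v'\sh(v|w)$ of total length $d$ with $v'$ nonempty. For a word $v$ of
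length $k$, let $v^*$ be $(-1)^k$ times its reversal. For nonempty $v$ one has the
antipode identities \cite[Ch.~1]{Re}
\[
\sum_{v=v'v''}v'\sh(v'')^*=\sum_{v=v'v''}(v')^*\sh v''=0 .
\]
The first gives $v|w=\sum_{v=v'v''}v'\sh\big(|\,((v'')^*\sh w)\big)$, whence
\begin{equation}\label{mod}
v|w\equiv|\,(v^*\sh w)\pmod{B'} .
\end{equation}

Adding an edge between the terminals, or adding an edge in series at one terminal,
acts on the barred invariant through the linear maps
\[
v|w\mapsto v|(0\sh w)+\sum_{v=v'v''}v'|\,v''0w,\qquad
v|w\mapsto(1\sh v)|w+\sum_{w=w'w''}v1w'|\,w'' ,
\]
respectively. To see this, insert the new edge before or after the bar. Both maps
send $B_{d-1}$ into $B_d$. Apply them to $|w$, with $w$ of length $d-2$. The first
gives $|\,(0\sh w+0w)$. By (\ref{mod}) and the second antipode identity for the word
$1w$, the second gives $-|\,(1\sh w+1w)$ modulo $B'$.

So $B_d$ contains $|\,(\mathrm{Id}+T)v$ for every word $v$ of length $k=d-1$, where
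$T$ takes off the first letter and shuffles it back in. As in \cite{DFP}, put
$T_jv=v_1\sh\cdots\sh v_j\sh(v_{j+1}\cdots v_k)$, with $T_0=\mathrm{Id}$ and
$T_{k+1}=0$. Then $TT_j=jT_j+T_{j+1}$, so $\prod_{j=0}^k(T-j)=0$ and $\mathrm{Id}+T$
is invertible. Hence $B_d$ contains every $|v$, and by (\ref{mod}) every $v|w$.
\end{proof}

\section{The replica symmetric solution along its characteristics}\label{s:rs}

For $s>0$ and $j\ge1$ put
\[
c_j(s)=\E\sech^{2j}(\sqrt s\,z),\qquad \bar q_s=1-c_1(s).
\]
The RS overlap solves $\bar q=1-c_1(x+t\bar q)$. Since $\sech^2$ has a positive
Fourier transform, $c_1$ is convex, and the solution is unique for $x>0$. It equals
$\bar q_s$ on the straight line $x=s-t\bar q_s$, which is a characteristic of the
Burgers equation of \cite{BDT}. This line meets the de Almeida-Thouless (AT)
condition $tc_2(s)=1$ at
\begin{equation}\label{at}
t_s=\frac1{c_2(s)},\qquad x_s=s-t_s\bar q_s .
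\end{equation}
The Gaussian Poincar\'e inequality for $\tanh(\sqrt s\,z)$ is strict and gives
$x_s>0$. Also $(t_s,x_s)\to(1,0)$ as $s\downarrow0$.

The AT line is a single curve. The next result shows that it nevertheless carries
infinitely many algebraically independent parameters.

\begin{proposition}\label{p:trans}
The functions $s,c_1(s),c_2(s),\dots$ are algebraically independent over $\mathbb C$.
\end{proposition}

\begin{proof}
The heat equation gives $c_j'=2j^2c_j-j(2j+1)c_{j+1}$. It is therefore enough to show
that $s,c,c',c'',\dots$ are algebraically independent, where $c=c_1$.

\emph{Continuation.} For $|\theta|<\pi/2$ and $|\arg s-2\theta|<\pi/2$, the formula
\[
c(s)=\frac1{\sqrt{2\pi s}}\int_{e^{i\theta}\R}\sech^2y\;e^{-y^2/2s}\,dy
\]
continues $c$ to the sector $|\arg s|<3\pi/2$ of the Riemann surface of the
logarithm. It is bounded on closed subsectors. By Cauchy's estimates,
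$|c^{(j)}(s)|\le C_j|s|^{-j}$ for $|\arg s|\le\pi$.

Take $\theta\in(\pi/4,\pi/2)$ and $r>0$. Since the integrand is even,
$c(re^{i\pi})$ and $c(re^{-i\pi})$ equal $2/(i\sqrt{2\pi r})$ times the integral of
$\sech^2y\,e^{y^2/2r}$ along the rays of angle $\theta$ and $\pi-\theta$,
respectively. Between these rays lie the double poles $y=i\pi k/2$, with $k\geq1$
odd. The residue there is $-(y/r)e^{y^2/2r}$. Closing the contour by arcs of radius
$\pi n$, $n\to\infty$, we get, for $\arg s=\pi$,
\begin{equation}\label{jump}
c(se^{-2\pi i})=c(s)+\Theta(s),\qquad
\Theta(s)=\kappa\,s^{-3/2}\sum_{k\text{ odd}}k\,E^{k^2},\qquad E=e^{\pi^2/8s},
\end{equation}
with a constant $\kappa\ne0$.

\emph{A uniqueness principle.} Let $\mathcal R$ be the ring of polynomials in
$y_0,y_1,\dots$ with coefficients in $\mathbb C[s^{1/2},s^{-1/2}]$. For
$Q\in\mathcal R$, write $Q(c)$ for the function obtained by substituting
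$y_j=c^{(j)}$. If $Q(c)(re^{i\pi})=O(e^{-\delta/r})$ as $r\downarrow0$ for some
$\delta>0$, then $Q(c)\equiv0$. Indeed, for large $L$ the function
$f=(s/(s+i)^2)^LQ(c)$ is bounded and holomorphic in the upper half plane. Its boundary
values satisfy $\int_0^1\ln|f(-r)|\,dr=-\infty$, which is impossible for a nonzero
function of this kind.

\emph{A minimal relation.} Suppose that $Q(c)\equiv0$ for some nonzero
$Q\in\mathcal R$. Choose $Q$ of least total degree $g$ in the $y_j$; then $g\ge1$.
Let $\bar Q$ be obtained from $Q$ by changing the sign of $s^{1/2}$. Continuing the
relation to $\arg s=-\pi$ and using (\ref{jump}), we obtain $\bar Q(c+\Theta)=0$ on
$\arg s=\pi$. Now
\[
\frac{d^j}{ds^j}\big(s^{-3/2}E^{k^2}\big)=p_j(k^2,s)\,s^{-3/2}E^{k^2},
\]
where $p_j$ is a polynomial of degree exactly $j$ in its first argument, with
coefficients in $\mathbb C[1/s]$. Hence we can expand
\[
\bar Q\big(y_0+\Theta,\,y_1+\Theta',\dots\big)=\sum_{n\ge0}E^nQ_n(y),\qquad
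Q_n\in\mathcal R,
\]
and $Q_n$ has degree less than $g$ for $n\ge1$. At $s=re^{i\pi}$ with $r\le1$ we have
$|Q_n(c)|\le C(n+1)^Lr^{-L}$, with $C$ and $L$ independent of $n$.

If $Q_0(c),\dots,Q_{n-1}(c)$ vanish, the relation $\sum_iE^iQ_i(c)=0$ gives
$Q_n(c)=O(r^{-L}e^{-\pi^2/8r})$. By the uniqueness principle $Q_n(c)\equiv0$. So all
the $Q_n(c)$ vanish, and the minimality of $g$ forces $Q_n=0$ in $\mathcal R$ for
every $n\ge1$.

Let $Q^{\rm top}$ be the part of degree $g$ of $\bar Q$. Only terms linear in
$\Theta$ contribute to the part of degree $g-1$ of $Q_{k^2}$. Its vanishing reads
\[
\sum_jp_j(k^2,s)\,\frac{\partial Q^{\rm top}}{\partial y_j}=0\qquad
\text{for every odd }k .
\]
This is a polynomial identity in $k^2$, and the $p_j$ have distinct degrees. So all
the derivatives of $Q^{\rm top}$ vanish, which contradicts $g\ge1$.
\end{proof}

\section{Past the replica symmetric region: Completeness of the repertoire}\label{s:rsb}

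We now transfer the independence of the $c_j$ to the Parisi measure. Given
$(t,x,\zeta)$, let
\[
dY_q=t\,m(q)\,\partial_yu(q,Y_q)\,dq+\sqrt t\,dW_q,\qquad Y_0=\sqrt x\,z,
\]
with $W$ a Brownian motion independent of $z$. Put $u_k=\partial_y^ku(q,Y_q)$ and
$\Gamma(q)=\E u_1^2$. We use two standard facts. They are usually stated for a
constant field, and (\ref{parisi}) is a Gaussian average of the corresponding
functionals.

\begin{itemize}
\item[(P1)] \cite{AuC1,AuC2,JT1} The function $u$ is strictly convex in $y$. For
$k\ge1$, $\partial_y^ku$ is bounded, uniformly in $\zeta$ and for bounded $t$, and it
is continuous in $(q,t,\zeta)$ uniformly in $y$. Consequently $\E F$ is jointly
continuous in $(q,t,x,\zeta)$ for every polynomial $F$ in the $u_k$, and
$\zeta_{t,x}$ is continuous in $(t,x)$. Measures carry the weak topology.
\item[(P2)] \cite{Ch17,JT2} One has $\zeta=\zeta_{t,x}$ if and only if every point of
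the support of $\zeta$ minimizes $\Phi(q)=\int_q^1(\Gamma(r)-r)\,dr$ on $[0,1]$.
\end{itemize}

Differentiating (\ref{pde}) and applying It\^o's formula gives
\[
du_k=-\frac t2\,m\sum_{j=1}^{k-1}\binom kj u_{j+1}u_{k-j+1}\,dq
+\sqrt t\,u_{k+1}\,dW .
\]
Therefore $\Gamma'=t\,\E u_2^2$. For a polynomial $F$ in $u_2,u_3,\dots$, the function
$\E F$ is absolutely continuous, with
\begin{equation}\label{flow}
\frac d{dq}\E F=t\,\E[D_mF],
\end{equation}
where
\[
D_m=\frac12\sum_{k,l}u_{k+1}u_{l+1}\frac{\partial^2}{\partial u_k\partial u_l}
-\frac m2\sum_k\sum_{j=1}^{k-1}\binom kj u_{j+1}u_{k-j+1}\frac\partial{\partial u_k}.
\]
If $u_k$ is given weight $k$, then $D_m$ raises the weight by two. In particular
\begin{equation}\label{g2}
\Gamma''=t^2\,\E\big[u_3^2-2m\,u_2^3\big]\quad\text{almost everywhere,}
\end{equation}
and on an interval where $m$ is constant,
\begin{equation}\label{g3}
\Gamma'''=t^3\,\E\big[u_4^2-12m\,u_2u_3^2+6m^2u_2^4\big].
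\end{equation}

\begin{lemma}\label{l:local}
Fix a sufficiently small $s>0$, and let $t\downarrow t_s$ with $x=s-t\bar q_s$.
Eventually the support of $\zeta_{t,x}$ is an interval $[q_0,q_1]$ with $q_0<q_1$, and
both ends tend to $\bar q_s$. On $[q_0,q_1)$ the function $m$ is smooth, and each of
its derivatives is bounded uniformly as $t\downarrow t_s$. The right derivatives
$m^{(k)}(q_0)$ converge to limits $b_k(s)$, which are analytic in $s$. The functions
\[
t_s,\ x_s,\ \bar q_s,\ b_0(s),\ b_1(s),\ \dots
\]
are algebraically independent over $\R$.
\end{lemma}

\begin{proof}
\emph{The critical point.} For $(t,x,\zeta)=(1,0,\delta_0)$ we have
$u=\ln\cosh y+(1-q)/2$. Thus $\Gamma(0)=0$ and $\Gamma'=\E\sech^4Y_q<1$ for $q>0$. So
$\Gamma(q)<q$ on $(0,1]$, and $\zeta_{1,0}=\delta_0$ by (P2). At $q=0$ we have
$(u_2,u_3,u_4)=(1,0,-2)$. By (P1) there are $\eta\in(0,1)$ and a neighbourhood
$\mathcal N$ of $(1,0,\delta_0)$ on which
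\begin{equation}\label{near}
\begin{gathered}
\E u_2^3\ge\tfrac12,\quad \E u_3^2\le\tfrac1{10},\quad \E u_2u_3^2\le\tfrac1{10},
\quad \E u_4^2\ge3\qquad\text{for }q\le\eta,\\
\Gamma(q)<q\qquad\text{for }q\ge\eta .
\end{gathered}
\end{equation}

\emph{The support is connected.} Let $x>0$ and let $(t,x)$ be so close to $(1,0)$
that $(t,x,\zeta_{t,x})\in\mathcal N$. Since $\Gamma(0)>0$ and $\Gamma(1)<1$, the
minima of $\Phi$ are interior. So on the support
\begin{equation}\label{opt}
\Gamma(q)=q,\qquad\Gamma'(q)\le1,
\end{equation}
and the support lies in $(0,\eta)$. Suppose that $(a,b)$ is a gap between two of its
points. Then $\Gamma(q)-q$ vanishes at $a$ and $b$. As $\Phi(a)=\Phi(b)$, it also
vanishes in between. Hence $\Gamma'=1$ at two points of $(a,b)$. But $\Gamma'$ is
strictly convex on $[a,b]$, by (\ref{g3}) and (\ref{near}). Thus $\Gamma'(a)>1$,
contrary to (\ref{opt}).

\emph{The AT line.} We check that $\zeta_{t_s,x_s}=\delta_{\bar q_s}$, which is also
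contained in \cite{Ch21}. For small $s$ the triple $(t_s,x_s,\delta_{\bar q_s})$ lies
in $\mathcal N$, and $\bar q_s<\eta$. For this triple $u(\bar q_s,\cdot)$ equals
$\ln\cosh$ up to a constant, and $Y_{\bar q_s}$ is distributed as $\sqrt s\,z$. So
$\Gamma(\bar q_s)=\bar q_s$ and $\Gamma'(\bar q_s)=1$. By (\ref{g2}) and (\ref{near}),
$\Gamma''>0$ on $(0,\bar q_s)$ and $\Gamma''<0$ on $(\bar q_s,\eta)$. Hence
$\Gamma(q)-q$ is positive before $\bar q_s$ and negative after it, and (P2) applies.

\emph{Beyond the line.} Let $t>t_s$ be close to $t_s$, with $x=s-t\bar q_s>0$. If
$\zeta_{t,x}$ were a point mass, then by (\ref{opt}) it would sit at the unique RS
solution $\bar q_s$. But there $\Gamma'=tc_2(s)>1$, which (\ref{opt}) excludes. So
$q_0<q_1$. As $t\downarrow t_s$, $\Gamma$ converges uniformly to the function of the
previous step, whose only fixed point is $\bar q_s$. Therefore
$q_0,q_1\to\bar q_s$.

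\emph{Taylor coefficients.} On $[q_0,q_1]$ we have $\Gamma(q)=q$. By (\ref{g2}) and
the right continuity of $m$,
\begin{equation}\label{marg}
\E[D_mu_2^2]=\E u_3^2-2m\,\E u_2^3=0\qquad\text{on }[q_0,q_1).
\end{equation}
Using (\ref{marg}) and (\ref{flow}) alternately, we see that $m$ is smooth there. Each
$m^{(k)}$ is a fixed polynomial in $t$, $1/\E u_2^3$ and finitely many expectations
$\E F$. This gives the uniform bounds. By (P1) it also gives the limits $b_k(s)$. They
are computed with $t=t_s$, $u=\ln\cosh$ and $Y=\sqrt s\,z$, and so are analytic in $s$.

For $u=\ln\cosh$, $u_k$ is a polynomial in $\tanh Y$ of degree exactly $k$ and with
the parity of $k$. So if $F$ has weight $2j$, then $\E F$ tends to a fixed affine
combination of $c_1,\dots,c_j$. In particular $\E u_2^3\to c_3$ and
\[
b_0=\frac{2(c_2-c_3)}{c_3},
\]
which is not constant by Proposition~\ref{p:trans}. For $k\ge1$, differentiating
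(\ref{marg}) $k$ times gives
\[
2\,m^{(k)}\,\E u_2^3=t^k\,\E\big[D_m^{k+1}u_2^2\big]+\cdots .
\]
The omitted terms are polynomials in $t,m,\dots,m^{(k-1)}$, multiplied by expectations
of even weight at most $2k+4$. The displayed term on the right has weight $2k+6$. In
the limit,
\begin{equation}\label{tri}
2c_3b_k=t_s^k\,\gamma_k(b_0)\,c_{k+3}
+\text{a polynomial in }t_s,b_0,\dots,b_{k-1},c_1,\dots,c_{k+2},
\end{equation}
for some polynomial $\gamma_k$. Since $D_0^{k+1}u_2^2=u_{k+3}^2$ has degree exactly
$2k+6$ in $\tanh Y$, we have $\gamma_k(0)\ne0$. So $\gamma_k(b_0(s))$ is not
identically zero.

Consider the field of functions of $s$ generated over $\R$ by the $k+4$ elements
$t_s,x_s,\bar q_s,b_0,\dots,b_k$. It contains $c_1=1-\bar q_s$, $c_2=1/t_s$,
$s=x_s+t_s\bar q_s$ and $c_3=2c_2/(2+b_0)$. By (\ref{tri}) it contains
$c_4,\dots,c_{k+3}$ as well. By Proposition~\ref{p:trans} its transcendence degree is
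at least $k+4$. Its generators are therefore algebraically independent.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t:main}]
Suppose that $\nu(P)=\sum_\bn p_\bn(t,x)\,\bn$ is not zero. We show that (d) fails. By
Proposition~\ref{p:formula}, the value of $P$ in a cascade is
\[
\Lambda(t,x;m)=\sum_\bn p_\bn(t,x)K_\bn(m).
\]

First evaluate $\Lambda$ on the trial functions which equal $0$ on $[0,q_0)$, equal
$1$ on $[q_0+\varepsilon,1]$, and in between are given by
\[
m(q)=\sum_{k=0}^L\beta_k\frac{(q-q_0)^k}{k!}.
\]
Here $0\le q_0<q_0+\varepsilon\le1$, and the $\beta_k$ are arbitrary reals. Split each
integral according to the intervals in which its variables lie, and rescale
$[q_0,q_0+\varepsilon]$ to unit length. The result is a polynomial $\Pi_L$ in
$t,x,q_0,\varepsilon$ and the products $\beta_k\varepsilon^k$. Setting $\beta_L=0$
turns $\Pi_L$ into $\Pi_{L-1}$. So for all $L\ge j$ the coefficient of $\varepsilon^j$
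in $\Pi_L$ is one and the same polynomial $P_j(t,x,q_0,\beta_0,\dots,\beta_j)$.

If all the $P_j$ were zero, so would be all the $\Pi_L$. Taking $q_0=0$ and
$\varepsilon=1$, we would find $\Lambda=0$ for every polynomial $m$, against
Lemma~\ref{l:indep}. Let $j$ be the least index with $P_j\neq0$.

By Lemma~\ref{l:local}, $P_j(t_s,x_s,\bar q_s,b_0(s),\dots,b_j(s))$ is a nonzero
analytic function of $s$. Given a neighbourhood $U$ of $(1,0)$, fix a small $s$ at
which this function does not vanish and for which $(t_s,x_s)$ is interior to $U$. Let
$t\downarrow t_s$ along the characteristic, and put $\varepsilon=q_1-q_0>0$. The
distribution function of $\zeta_{t,x}$ differs by $O(\varepsilon^{j+1})$, in the
supremum norm, from the trial function with $L=j$ and $\beta_k=m^{(k)}(q_0)$. Since
$\Lambda$ is Lipschitz on bounded sets in this norm,
\[
\Lambda(t,x;m)=\varepsilon^jP_j\big(t,x,q_0,m(q_0),\dots,m^{(j)}(q_0)\big)
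+O(\varepsilon^{j+1}).
\]
Thus $\varepsilon^{-j}\Lambda$ has a nonzero limit. So $P$ does not vanish at these
points of $U$, where $x>0$ and $\zeta_{t,x}$ is not a point mass.
\end{proof}

The theorem also limits the PDE method in the $(t,x)$ plane. Guerra's action
$S=2\alpha-x-t/2$ satisfies $\partial_xS=[e_1]$ and $\partial_tS=\frac12[e_2]$ for
$t,x>0$ \cite[Sec.~3.7]{book}. In the RS region it solves
$\partial_tS+\frac12(\partial_xS)^2=0$. The compositions $(1)$ and $(2)$ are
algebraically independent in $\mathcal C$, because their different shuffle monomials
involve different multisets of entries. Hence no algebraic correction of this equation
holds in the glassy phase.

\begin{corollary}
No nonzero polynomial in $t,x,\partial_tS,\partial_xS$ vanishes at all the points with
$x>0$ of a neighbourhood of $(1,0)$ where replica symmetry is broken.
\end{corollary}

\section{Past the Ghirlanda-Guerra family: Degree six and ultrametricity}\label{s:gg}

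Write $C_{n_1\cdots n_k}$ for the cycle whose consecutive edges have multiplicities
$n_1,\dots,n_k$. The diamond is a square with one diagonal. Let $D'$ be the diamond
with its diagonal doubled, and $D''$ the diamond with one side doubled. Let $B$ be two
triangles sharing a vertex, and $H$ a pentagon with one chord. The seven identities of
Theorem~\ref{t:six} are
\begin{align}
[C_{111}\sqcup C_{111}]&=0,\label{i1}\\
[B]&=[C_{111}]^2,\label{i2}\\
[C_{2211}]&=[C_{2121}],\label{i3}\\
[C_{411}]-2[C_{321}]+[C_{222}]&=[e_2][e_4]-[e_3]^2,\label{i4}\\
[C_{21111}]-2[H]+[K_{2,3}]&=[e_2][C_{1111}]-[C_{111}]^2,\label{i5}\\
[C_{3111}]+[D'']-[C_{2211}]-[D']&=[e_3][C_{111}]-[e_2][C_{211}],\label{i6}\\
4[D'']-[D']-[C_{2211}]-[K_4]&=2[e_2][C_{211}]-[e_2]^3.\label{i7}
\end{align}
The first two are instances of replica equivalence, and the third reflects the
commutativity of Parisi matrices. Modulo $\mathfrak G$, the fourth is
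\[
\mv{(q_{12}-q_{13})^2(q_{12}-q_{23})^2(q_{13}-q_{23})^2}=0,
\]
which says that all triangles are isosceles.

\begin{proof}[Proof of Theorem~\ref{t:six}]
For the moment allow isolated vertices in (\ref{sum}). They do not affect the moments.
The computation in Lemma~\ref{l:leaf} with $\psi=1$ is then an identity in
$\mathcal M$. It shows that $[G]=0$ if $G$ has an isolated vertex, except that a
single point has $[G]=1$.

Let $G^+$ be obtained from $G$ by joining a new vertex to a vertex $w$ by $p$ edges.
The same computation with $\psi=\phi^p$ writes $[G^+]-[G][e_p]$ as a combination of
the GG polynomials with $F=q^{G/\pi}$ and $\psi(q)=q^p$. The discrete partition has a
nonzero coefficient. By triangularity, the elements $[G^+]-[G][e_p]$ generate
$\mathfrak G$.

Call a graph a \emph{core} if each of its vertices has at least two distinct
neighbours. By removing pendant bundles of parallel edges, we reduce each $[G]$ modulo
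$\mathfrak G$ as follows. If $G$ is disconnected and one component is a tree of
bundles, we get zero. Otherwise we get the symbol of the largest core in $G$ (or $1$
if there is none), times one factor $[e_p]$ for each bundle outside it. This rule
defines a homomorphism which kills all the generators of $\mathfrak G$. So
$\mathcal M/\mathfrak G$ is the polynomial ring on the $[e_p]$ and the cores.

The simple graph underlying a core of degree at most six is a triangle, a square, a
pentagon, the diamond, or one of the six graphs
\[
C_{111111},\quad K_4,\quad K_{2,3},\quad H,\quad B,\quad C_{111}\sqcup C_{111}.
\]
Distributing multiplicities and counting the $e_p$ too, we find $1,1,2,3,6,16$
generators in degrees $1,\dots,6$. For $\mathcal M/\mathfrak I$,
Theorem~\ref{t:count} gives $1,1,2,3,6,9$. The two quotients therefore have the same
dimension in degrees up to five, and their dimensions differ by seven in degree six.

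It remains to check (\ref{i1})--(\ref{i7}) by applying $\nu$. The first is immediate.
The second holds because gluing at a vertex shuffles contractions. From (\ref{rec}),
\[
\nu(C_{abc})=(a,b+c)+(b,a+c)+(c,a+b),
\]
which gives (\ref{i4}). Omitting commas, (\ref{rec}) also gives
$\nu(C_{1111})=12(112)$ and
\begin{align*}
\nu(C_{21111})&=24(1113)+12(1122)+12(1212)+12(2112),\\
\nu(H)&=36(1113)+30(1122)+9(1212),\\
\nu(K_{2,3})&=48(1113)+36(1122).
\end{align*}
Both sides of (\ref{i5}) are thus sent to $12(2112)-6(1212)-12(1122)$. Finally
(\ref{i3}), (\ref{i6}) and (\ref{i7}) follow from this table of coefficients of $\nu$:
\[
\begin{array}{l|cccccc}
&(114)&(123)&(132)&(213)&(222)&(312)\\\hline
{[C_{3111}]}&6&0&3&0&0&3\\
{[C_{2211}],\ [C_{2121}]}&2&4&0&4&2&0\\
{[D']}&8&0&4&0&2&0\\
{[D'']}&4&5&2&2&1&0\\
{[K_4]}&6&12&0&0&0&0\\
{[e_2]^3}&0&0&0&0&6&0\\
{[e_2][C_{211}]}&0&2&2&2&3&0\\
{[e_3][C_{111}]}&0&3&3&0&0&3
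\end{array}
\]
Each of the seven identities contains a core of degree six which appears in none of
the others. They are therefore independent modulo $\mathfrak G$.
\end{proof}

Theorem~\ref{t:six} is about algebraic deduction. For the overlaps of a random measure
on a Hilbert ball, the entire GG family does imply ultrametricity \cite{Pan13}, and
hence the whole repertoire. We now show that infinitely many identities are needed for
this, even if they are chosen from all of $\mathfrak I$. Finitely many suffice to make
triangles isosceles, but not to decide which side is the short one.

\begin{proof}[Proof of Theorem~\ref{t:nogo}]
Choose $n\ge3$ such that the given identities involve only graphs with at most $n$
vertices. Consider the cascade with three atoms $f_0<f_1<f_2$ of mass $1/3$. It is
obtained by sampling states $(i,j)$ with random weights $V_{ij}=A_iB_{ij}$. Here $A$
has the Poisson-Dirichlet law $PD(\frac13,0)$, each $B_{i\cdot}$ has the law
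$PD(\frac23,-\frac13)$, and all are independent \cite[Ch.~5]{Pi}. Two samples have
overlap $f_0$ if their first indices differ, $f_2$ if they are the same state, and
$f_1$ otherwise. All moments are polynomials in $(f_0,f_1,f_2)$. The identities of
$\mathfrak I$ hold on the open set $0<f_0<f_1<f_2<1$, so they hold for all real values
of $f_0,f_1,f_2$.

For deterministic weights $v=(v_{ij})$ with sum one, let $\theta(v)$ be the law of the
pair of nested partitions induced by $n$ samples. This is a vector in a
finite-dimensional space, continuous in $v\in\ell^1$. Let $\mathcal T$ be the set of
the $\theta(v)$ with $v$ finitely supported. We claim that $\E\theta(V)$ lies in the
convex hull of $\mathcal T$.

If not, there is an affine function $h$, with $h\ge0$ on $\mathcal T$ and
$h(\E\theta(V))\le0$, which does not vanish on all of
$\mathcal T\cup\{\E\theta(V)\}$. Since $\theta(V)$ lies in the closure of
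$\mathcal T$, we get $h(\theta(V))=0$ almost surely, and $h(\E\theta(V))=0$. In the
stick-breaking construction, $A$ and $B$ are built from independent Beta variables
with full support. So $V$ falls in any $\ell^1$ neighbourhood of any finitely
supported $v$ with positive probability. Thus $h=0$ on $\mathcal T$, a contradiction.

Consequently a finite mixture of finitely supported weights has the same $n$-sample
law as $V$. Let $L$ bound the number of states of each of them, and take
\[
f_0=\frac12,\qquad f_1=\frac12-\frac1{4L},\qquad f_2=1 .
\]
The matrix of overlaps between states is $\frac12J+\frac12\mathrm{Id}-\frac1{4L}M$,
where $J$ has all entries one and $M$ is the adjacency matrix of a simple graph on at
most $L$ vertices. It is positive definite, so it is the Gram matrix of unit vectors.
The resulting random measure satisfies the given identities. With positive
probability, replicas $1$ and $2$ are different states with the same first index, and
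replica $3$ has another first index. In that case
$q_{12}=f_1<f_0=q_{13}=q_{23}$.
\end{proof}

\section{Conclusions and outlook}

For the Parisi state in the $(t,x)$ plane, the repertoire of polynomial overlap
identities is the kernel of one explicit map, and any proposed identity can be decided
by the finite recursion (\ref{rec}). Although the SK model has only two parameters,
its moments obey no polynomial relation beyond those common to all Ruelle cascades.
The GG family generates everything up to degree five, so an identity that does not
follow from it algebraically must have degree at least six. Ultrametricity follows
from the repertoire as a whole, by Panchenko's theorem, but from no finite part of it.

Three restrictions should be kept in mind. First, the state is defined through a
vanishing perturbation, and we make no claim about its removal at finite volume.
Second, the proof of completeness uses the Gaussian field. The identities of
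$\mathfrak I$ hold in every cascade, but we do not know whether they are the only ones
on the line $x=0$, or in a uniform field. Third, we have classified relations among
the moments of the spin overlap only. The broken replica averages of \cite{BDT} also
record the level at which two replicas separate in an external hierarchy. They call
for a version of $\nu$ for graphs with coloured edges, which we leave to future work.

\begin{thebibliography}{99}\small
\bibitem{AC} M. Aizenman, P. Contucci, \emph{On the stability of the quenched state in mean-field spin-glass models}, J. Stat. Phys. 92 (1998).
\bibitem{AL} P. M. Aronow, P. Lopatto, \emph{Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.
\bibitem{AuC1} A. Auffinger, W.-K. Chen, \emph{On properties of Parisi measures}, Probab. Theory Relat. Fields 161 (2015).
\bibitem{AuC2} A. Auffinger, W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Comm. Math. Phys. 335 (2015).
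\bibitem{BR} F. Baffioni, F. Rosati, \emph{Some exact results on the ultrametric overlap distribution in mean field spin glass models (I)}, arXiv:cond-mat/0002342.
\bibitem{BDT} A. Barra, G. Del Ferraro, D. Tantari, \emph{Mean field spin glasses treated with PDE techniques}, Eur. Phys. J. B 86 (2013).
\bibitem{BK} J. Bonin, J. Kung, \emph{The $\mathcal G$-invariant and catenary data of a matroid}, Adv. Appl. Math. 94 (2018).
\bibitem{Ch17} W.-K. Chen, \emph{Variational representations for the Parisi functional and the two-dimensional Guerra-Talagrand bound}, Ann. Probab. 45 (2017).
\bibitem{Ch21} W.-K. Chen, \emph{On the Almeida-Thouless transition line in the Sherrington-Kirkpatrick model with centered Gaussian external field}, Electron. Commun. Probab. 26 (2021).
\bibitem{De} H. Derksen, \emph{Symmetric and quasi-symmetric functions associated to polymatroids}, J. Algebraic Combin. 30 (2009).
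\bibitem{DFP} P. Diaconis, J. Fill, J. Pitman, \emph{Analysis of top to random shuffles}, Combin. Probab. Comput. 1 (1992).
\bibitem{Ec} J. \'Ecalle, \emph{Les fonctions r\'esurgentes}, Publ. Math. d'Orsay (1981).
\bibitem{FF} L. Ferroni, A. Fink, \emph{The polytope of all matroids}, preprint (2025).
\bibitem{GG} S. Ghirlanda, F. Guerra, \emph{General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity}, J. Phys. A 31 (1998).
\bibitem{Gu01} F. Guerra, \emph{Sum rules for the free energy in the mean field spin glass model}, Fields Inst. Commun. 30 (2001).
\bibitem{Gu03} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. 233 (2003).
\bibitem{JT1} A. Jagannath, I. Tobasco, \emph{A dynamic programming approach to the Parisi functional}, Proc. Amer. Math. Soc. 144 (2016).
\bibitem{JT2} A. Jagannath, I. Tobasco, \emph{Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Relat. Fields 167 (2017).
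\bibitem{Lo1} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756.
\bibitem{Lo2} P. Lopatto, \emph{Parisi measure of the Sherrington-Kirkpatrick model with external field}, arXiv:2610.00127.
\bibitem{MPV} M. M\'ezard, G. Parisi, M. A. Virasoro, \emph{Spin Glass Theory and Beyond}, World Scientific (1987).
\bibitem{Pan13} D. Panchenko, \emph{The Parisi ultrametricity conjecture}, Ann. of Math. 177 (2013).
\bibitem{book} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model}, Springer (2013).
\bibitem{Pa98} G. Parisi, \emph{On the probabilistic formulation of the replica approach to spin glasses}, arXiv:cond-mat/9801081.
\bibitem{Pi} J. Pitman, \emph{Combinatorial Stochastic Processes}, Lecture Notes in Math. 1875, Springer (2006).
\bibitem{Re} C. Reutenauer, \emph{Free Lie Algebras}, Oxford University Press (1993).
\bibitem{SB1} P. Sollich, A. Barra, \emph{Notes on the polynomial identities in random overlap structures}, arXiv:1201.3483.
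\bibitem{SB2} P. Sollich, A. Barra, \emph{Spin glass polynomial identities from entropic constraints}, arXiv:1210.4429.
\bibitem{Ta06} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. 163 (2006).
\bibitem{Zh} Y. Zhou, \emph{Existence of full replica symmetry breaking for the Sherrington-Kirkpatrick model at low temperature}, preprint (2025).
\end{thebibliography}

\end{document}
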